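# FTMB: Discovering Bounded-Size Markov Blankets with Optimal Tolerance to Wrong Independence Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correctness theorems for Markov blanket (MB) discovery, including the one stated for BAMB, assume that every conditional independence (CI) test agrees with the underlying graph. We determine exactly how many tests may disagree. Suppose that there are $n$ candidate features, the MB is known to have at most $m$ members, and conditioning sets have size at most $k$, where $1\le m\le k<n$. Then the MB can always be recovered despite $f$ adversarial wrong answers if and only if
$$f<\Lambda:=\sum_{i=0}^{k-m}\binom{n-m-1}{i}.$$
Our algorithm FTMB (Fault-Tolerant MB discovery) reaches this threshold. For fixed $m$ it uses $O((f+1)(n+(n/k)^m))$ tests, which is optimal for deterministic algorithms. With randomization, $O(n+(n/k)^m)$ tests suffice for constant failure probability, provided the errors are fixed in advance and number at most $(1-\varepsilon)\Lambda$ for a constant $\varepsilon>0$. This many tests are needed even without errors. For $k\ge m+1$ and large $n$, the same bound holds when the tests err independently at any fixed rate below $1/2$.

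**Key words:** Markov blanket, Feature selection, Bayesian network, Unreliable oracle

## 1 INTRODUCTION

The Markov blanket of a target $T$ in a Bayesian network is formed by its parents, children and spouses. It carries all the information that the other features have about $T$, which makes it a natural goal for feature selection. Constraint-based algorithms search for it with CI tests. They should use few tests, for speed, and small conditioning sets, for accuracy.

Ling et al. [1] designed BAMB to balance these two demands. Their main theorem [1, Theorem 3] asserts that BAMB returns exactly the MB under faithfulness, with every test answered correctly. That hypothesis is fragile. Sampling error and violations of faithfulness both produce wrong answers, and repeating a test on the same data repeats the mistake.

This paper obtains the same conclusion under a much weaker hypothesis. Assume a known bound $m$ on the size of the MB and a limit $k\ge m$ on the size of conditioning sets. Put $H=n+(n/k)^m$. Constants in $O_m(\cdot)$ and $\Theta_m(\cdot)$ depend only on $m$. The contributions are the following.

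1. **The exact tolerance.** FTMB finds the MB even if *all* answers are arbitrary on $f<\Lambda$ conditioning sets. No algorithm tolerates $\Lambda$ individual wrong answers. The tolerance is thus $0$ for $k=m$, $n-m-1$ for $k=m+1$, and $2^{n-m-1}-1$ for $k=n-1$.
2. **The deterministic cost.** For every $k$ and every $f<\Lambda$, the optimal number of tests is $\Theta_m((f+1)H)$.
3. **Randomization removes the factor $f+1$.** If at most $(1-\varepsilon)\Lambda$ conditioning sets are corrupted in advance, then $O_m(\varepsilon^{-2}H)$ tests suffice for constant failure probability. For example, with $k=n-1$, a linear number of tests withstands the corruption of a $2^{-m-2}$ fraction of all conditioning sets.
4. **One spare conditioning variable overcomes independent noise.** If $k\ge m+1$, $n$ is large, and the tests err independently at a fixed rate below $1/2$, then any fixed confidence is reached with a constant multiple of $H$ tests. For $k=m$ this is impossible with any number of tests.

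Section 2 discusses earlier work and Section 3 sets up the model. Section 4 presents and analyzes FTMB. Section 5 proves the lower bounds and gives an example on which the printed pseudocode of BAMB misses a spouse even with correct tests. Section 6 concludes.

## 2 RELATED WORK

GS [2], IAMB [3] and Total Conditioning [4] find the MB with polynomially many tests, but their conditioning sets can be far larger than the MB. PCMB [5] and BAMB [1] search over subsets in order to condition on fewer features. The guarantees stated for these methods assume correct answers. Lee et al. [6] relax faithfulness to admit parity-type dependencies. Their guarantee still requires every separation in the graph to be reported as an independence, whereas we allow errors in both directions.

Bromberg and Margaritis [7] and Faller and Janzing [8] use redundancy among tests to correct errors. The closest work is by Harviainen, Parviainen and Sharma [9], whose model of boundedly many wrong answers we adopt. By counting supersets of a separator, an idea that we also use, they show that Markov networks of low pairwise connectivity remain identifiable under exponentially many errors. They also show that the equivalence class of a sparse Bayesian network may not survive a single error. Their algorithms learn the whole graph, use unrestricted conditioning sets, and take exponential time.

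For correct oracles, Korhonen et al. [10] and Franquesa Monés et al. [11] bound the number of tests needed to learn a whole network. We borrow from [10] the adversary that always reports dependence.

Our isolating families are generalized cover-free families [12] with bounded set size, and we build them from the Kautz–Singleton construction [13]. Such families appear in error-tolerant group testing for complexes [14, 15], where one query reveals whether a pool contains the hidden set. A CI test reveals this only if the right feature is tested, so a direct simulation loses a factor of $n$. We avoid that loss by adapting the folklore elimination procedure for finding a universal sink. For independent noise we adapt the budget idea of Assadi and Wang [16].

In summary, we know of no earlier work that determines the error tolerance of MB discovery or the number of tests that this tolerance costs.

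## 3 NOTATIONS AND DEFINITIONS

Throughout, $1\le m\le k\le n-1$.

| Symbol | Meaning |
|---|---|
| $G$, $T$ | the unknown DAG and the target |
| $V$ | the $n$ features other than $T$ |
| $M$ | the parents, children and spouses of $T$, at most $m$ in number |
| $\Omega$ | the subsets of $V$ of size at most $k$ |
| $\Phi(a,b)$ | $\sum_{i=0}^{b}\binom ai$ |
| $\Lambda$ | $\Phi(n-m-1,k-m)$ |
| $p$ | $\Lambda/\lvert\Omega\rvert$ |
| $R$ | $\binom nm/\binom km$, which lies between $(n/k)^m$ and $(en/k)^m$ |
| $H$ | $n+(n/k)^m$ |

**Definition 1 (Oracle).** A test $(X,Y\mid S)$ consists of two nodes and a set $S$ of at most $k$ other nodes. Its *correct answer* is "independent" if $S$ d-separates $X$ and $Y$ in $G$ [17], and "dependent" otherwise. An *oracle* is a table with one answer for each test, fixed before the algorithm starts. A set $S\in\Omega$ is *faulty* if some test $(T,X\mid S)$ has a wrong answer, and *sound* otherwise.

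Faithfulness with exact tests makes every set sound. An oracle with $f$ wrong answers has at most $f$ faulty sets.

**Definition 2 (Isolating family).** A set $S$ *isolates* the pair $(B,Y)$ if $B\subseteq S$ and $Y\notin S$. A family $\mathcal F\subseteq\Omega$ is *$\lambda$-isolating* if, for every $m$-set $B\subseteq V$ and every $Y\in V\setminus B$, at least $\lambda$ distinct members isolate $(B,Y)$.

Exactly $\Lambda$ members of $\Omega$ isolate each such pair. The following standard fact is all that our algorithms use about $G$.

**Lemma 1.** The set $M$ has an ordering $X_1,\dots,X_r$ such that, for all $S\subseteq V$:

1. if $M\subseteq S$, then $S$ d-separates $T$ from every $X\in V\setminus S$;
2. if $S$ contains $X_1,\dots,X_{i-1}$ but not $X_i$, then $S$ does not d-separate $T$ from $X_i$.

*Proof.* Call a path a collider path if all its interior nodes are colliders. Then $M$ is the set of nodes joined to $T$ by a collider path. Order $M$ by the length of a shortest such path.

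In (1), a path from $T$ to $X$ is not a collider path. Its first interior non-collider lies in $M\subseteq S$ and blocks it. In (2), the interior nodes of a shortest collider path to $X_i$ precede $X_i$. They therefore lie in $S$, and the path is open. ∎

**Lemma 2.** $1/p\le 2^{m+1}R$.

*Proof.* Let $S$ be uniform in $\Omega$, so that $p$ is the probability that $S$ isolates a given pair $(B,Y)$. Condition on $S$ containing $j<m$ given features. The rest of $S$ is uniform among the subsets of size at most $b=k-j$ of a set of size $a=n-j$. Since $\binom ai\le\binom a{b-i}$ for $i\le b/2$, its expected size is at least $b/2$. So one more given feature lies in $S$ with probability at least $(k-j)/(2(n-j))$.

Multiplying gives $\Pr[B\subseteq S]\ge 2^{-m}/R$. At least half of the sets containing $B$ avoid $Y$, because deleting $Y$ is injective on the others. ∎

**Lemma 3.**

1. For $m\le h\le k$ there is a 1-isolating family of $O_m(n+(n/h)^m)$ sets, each of size at most $\min(h,\,m\lceil n^{1-1/m}\rceil)$.
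2. For every integer $1\le\lambda\le\Lambda$ there is a $\lambda$-isolating family of $O_m(\lambda H)$ sets.

*Proof.* (1) Put $s=\lfloor h/m\rfloor\ge h/(2m)$ and $x=\max(n/s,n^{1/m},m^2)$. Take a prime $u\in[x,4x]$ and put $b=\lceil n/u\rceil$. Then $b\le\min(s,u^{m-1},\lceil n^{1-1/m}\rceil)$.

Choose $b$ polynomials over $\mathbb F_u$ of degree less than $m$ with zero constant term. Adding all constants gives $bu\ge n$ distinct polynomials. Assign a different one, $\varphi_X$, to each $X\in V$. At any point, at most $b$ of them take a given value.

Fix $m^2$ points of $\mathbb F_u$. For each such point $a$ and each $v\in\mathbb F_u^m$, take the set
$$\{X:\varphi_X(a)\in\{v_1,\dots,v_m\}\}.$$
This gives at most $m^2u^m=O_m(n+(n/h)^m)$ sets, each of size at most $mb$. Given $(B,Y)$, there are at most $m(m-1)$ points at which $\varphi_Y$ agrees with some $\varphi_X$, $X\in B$. At any other fixed point $a$, the choice $v=(\varphi_X(a))_{X\in B}$ isolates $(B,Y)$.

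(2) We may assume that $n$ is large in terms of $m$, since otherwise $\Omega$ will do. If $k=m$, then $\lambda=1$ and (1) applies. So let $k>m$.

Suppose first that $\lambda\le n/2$. Apply (1) with $h=\min(k-1,\lfloor n/2\rfloor)\ge\max(m,k/2)$. For each member $S$, add the sets $S\cup\{Z\}$ for $\lambda$ different features $Z\notin S$. If $S$ isolates $(B,Y)$, then so do at least $\lambda$ of these $\lambda+1$ sets.

Suppose now that $\lambda>n/2$. If $2\lambda\ge\Lambda$, take $\Omega$, whose size is $\Lambda/p\le2\lambda/p$. Otherwise keep each member of $\Omega$ independently with probability $2\lambda/\Lambda$. By Chernoff's bound, some pair is isolated fewer than $\lambda$ times with probability at most $n^{m+1}e^{-\lambda/4}<1/2$. By Markov's inequality, at most $4\lambda/p$ sets are kept with probability at least $1/2$. Hence a $\lambda$-isolating family of size at most $4\lambda/p$ exists, and Lemma 2 finishes the proof. ∎

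We also need a tail bound. For $0<\rho\le1/2$ and $0<s<1-\rho$, Hoeffding [18, Theorem 1] shows that $\Pr[\mathrm{Bin}(D,\rho)\ge(\rho+s)D]\le e^{-Ds^2\psi(\rho)}$. Here $\psi(\rho)=\frac{1}{1-2\rho}\ln\frac{1-\rho}{\rho}$ and $\psi(1/2)=2$. Since $-\ln(1-\rho)\le2\rho\ln2\le2\rho\ln(1/\rho)$, we have $\psi(\rho)\ge\ln(1/\rho)$. Thus, for $D\ge1$,
$$\Pr[\mathrm{Bin}(D,\rho)\ge(\rho+s)D]\le\rho^{\,s^2D}.\tag{1}$$
This also holds trivially for $\rho=0$.

## 4 THE PROPOSED FTMB ALGORITHM

FTMB maintains a list of conditioning sets that might contain $M$. The answer "dependent" to $(T,X\mid S)$ is evidence that $S$ does not contain $M$. The answer "independent" is evidence that $X$ is not the next feature in the ordering of Lemma 1. Either way the test makes progress, although the ordering is unknown.

### 4.1 Algorithm Description

The main subroutine takes a list $\mathcal F$ of sets, with repetitions allowed, a candidate set $W\subseteq V$, and an integer $t\ge0$.

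```
SIEVE(F, W, t)
1  L ← F
2  for round = 1, ..., m
3     for each X in W
4        scan the entries S of L that avoid X, asking (T, X | S):
5           delete the entry if the answer is "dependent"
6           abandon this scan at its (t+1)st answer "independent"
7  return score(X) = number of entries of L that avoid X, for each X in W
```

**Algorithm 1 (FTMB, for at most $f$ faulty sets).**

- *Step 1: Choose the conditioning sets.* Take the $(f+1)$-isolating family $\mathcal F$ of Lemma 3(2). It depends only on $n,m,k,f$.
- *Step 2: Find a candidate MB.* Run SIEVE$(\mathcal F,V,f)$. Let $B$ consist of the $m$ features of lowest score, with ties broken arbitrarily.
- *Step 3: Remove false positives.* For $X\in B$, let $\Omega_X$ consist of the members of $\Omega$ that isolate $(B\setminus\{X\},X)$. Ask $(T,X\mid S)$ for $2f+1$ distinct $S\in\Omega_X$. Output the features whose majority answer is "dependent".

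**Algorithm 2 (FTMB-R, for at most $(1-\varepsilon)\Lambda$ faulty sets).** Put $q=\min(1/2,k/n)$, $a=\log_2(8/\delta)$ and $\lambda_0=128a/\varepsilon^2$. Let $J$ be the least $j\ge1$ with $nq^{2^j}<1$. Start from $W_0=V$. In stage $j=1,\dots,J$:

- Draw a list $\mathcal F_j$ of $N_j=\lceil2^j\lambda_0/p\rceil$ independent uniform members of $\Omega$.
- Run SIEVE$(\mathcal F_j,W_{j-1},t_j)$ with $t_j=\lfloor(1-\varepsilon/2)pN_j\rfloor$.
- Let $W_j$ consist of the $m+\lfloor nq^{2^j}\rfloor$ features of $W_{j-1}$ of lowest score, or all of them if there are fewer.

Finally run Step 3 on the $m$-set $B=W_J$. For each vote, use $2\lceil\varepsilon^{-2}\ln(2m/\delta)\rceil+1$ independent uniform members of $\Omega_X$.

**Algorithm 3 (FTMB-N, for independent errors of rate at most $(1-\gamma)/2$).** Put $\ell=2\lceil\ln^2n\rceil+1$, $\theta=1-\gamma/2$ and $c=\gamma^{-1}\ln(4m/\delta)$. Choose disjoint $\ell$-sets $E_1,\dots,E_{m+1}\subseteq V$ uniformly at random, and let $E$ be their union. Take the family of Lemma 3(1) with $h=k-1$. Remove $E$ from each member and merge duplicates, obtaining $L$.

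At the start of round $i=1,\dots,m$, every set in $L$ and every feature in $V\setminus E$ is active and has credit $c$. While some active set $S$ avoids some active feature $X$, the two hold a *duel*:

- Ask $(T,X\mid S\cup\{Z\})$ for each $Z\in E_i$ in turn.
- On "dependent", $S$ pays $1$ and $X$ receives $\theta$. On "independent", $X$ pays $1$ and $S$ receives $\theta$.
- A party loses as soon as its credit is at most $0$. If this has not happened after $\ell$ tests, the party that paid more often loses.
- A losing set is deleted from $L$ permanently. A losing feature is inactive until the next round.

After round $m$, pick any $S\in L$, or output $\emptyset$ if there is none. Output those $X\in S$ for which most of the tests $(T,X\mid(S\setminus\{X\})\cup\{Z\})$, $Z\in E_{m+1}$, answer "dependent".

All three algorithms condition on at most $k$ features.

### 4.2 Tracing FTMB

Let $G$ be $T\to A\leftarrow C$ with two isolated features $X,Y$. Take $m=2$ and $k=3$, so that $\Lambda=2$. Take $f=1$ and $\mathcal F=\Omega$. Suppose that the set $\{A,C\}$ is faulty and always answers "dependent".

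Scanning $A$ deletes all sets that avoid $A$. The remaining sets contain this collider, so scanning $C$ deletes all sets that avoid $C$. Scanning $X$ wrongly deletes $\{A,C\}$. The sets $\{A,C,X\}$ and $\{A,C,Y\}$ survive, and the scores of $A,C,X,Y$ are $0,0,1,1$. Step 3 confirms $A$ and $C$. Thus the MB is found although every test conditioned on exactly the MB is wrong.

### 4.3 Correctness of FTMB

**Theorem 1 (Correctness).** Let $G$ be any DAG with $|M|\le m$, and let $\varepsilon,\gamma,\delta\in(0,1)$.

- **(a)** If at most $f<\Lambda$ sets are faulty, FTMB outputs $M$.
- **(b)** If at most $(1-\varepsilon)\Lambda$ sets are faulty, FTMB-R outputs $M$ with probability at least $1-\delta$.
- **(c)** Let $k\ge m+1$ and $n\ge n_0(m,\gamma,\delta)$. If the entries of the oracle are wrong independently, each with probability at most $(1-\gamma)/2$, then FTMB-N outputs $M$ with probability at least $1-\delta$.

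Parts (a) and (b) rest on two lemmas.

**Lemma 4.** Suppose that $M\subseteq W$ and at most $t$ entries of $\mathcal F$ are faulty. If $Y\in W\setminus M$ and more than $t$ entries isolate $(M,Y)$, then SIEVE gives $\mathrm{score}(X)<\mathrm{score}(Y)$ for every $X\in M$.

*Proof.* We show by induction that after round $i\le r$, every surviving sound entry contains $X_1,\dots,X_i$. Consider the scan of $X_i$ in round $i$. By the induction hypothesis and Lemma 1(2), each sound entry scanned answers "dependent". So at most $t$ answers are "independent", and the scan is completed. It deletes every sound entry that avoids $X_i$.

By Lemma 1(1), a sound entry containing $M$ is never deleted. The sound survivors are therefore exactly the sound entries that contain $M$.

Let $\alpha$ faulty entries of $\mathcal F$ contain $M$, and let $\beta$ faulty entries not contain it. Then $\alpha+\beta\le t$, and
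$$\mathrm{score}(X)\le\beta<t+1-\alpha\le\mathrm{score}(Y).\qquad∎$$

**Lemma 5.** Let $M\subseteq B$, $|B|=m$ and $X\in B$. Then $|\Omega_X|\ge2\Lambda$. For $S\in\Omega_X$, the correct answer to $(T,X\mid S)$ is "dependent" if and only if $X\in M$.

*Proof.* Pascal's rule gives
$$|\Omega_X|=\Phi(n-m,k-m+1)=\Phi(n-m-1,k-m+1)+\Lambda\ge2\Lambda.$$
If $X\notin M$, then $M\subseteq S$. If $X\in M$, then $X$ is the only member of $M$ outside $S$. Apply Lemma 1. ∎

**Proof of Theorem 1(a).** Let $Y\in V\setminus M$. Since $m\le n-1$, the set $M$ extends to an $m$-set that avoids $Y$. Hence at least $f+1$ members of $\mathcal F$ isolate $(M,Y)$. The members of $\mathcal F$ are distinct, so at most $f$ are faulty. By Lemma 4, every member of $M$ scores below every non-member, so $M\subseteq B$. By Lemma 5, each vote has $2f+1$ distinct sets available, and its majority is correct. ∎

**Proof of Theorem 1(b).** For uniform $S\in\Omega$ and $Y\in V\setminus M$, put
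$$g=\Pr[M\subseteq S],\qquad\rho=\Pr[Y\in S\mid M\subseteq S].$$
Deleting $Y$ shows that $\rho\le1/2$. Symmetry shows that $\rho\le(k-r)/(n-r)\le k/n$. So $\rho\le q$. Extending $M$ to an $m$-set as above gives $g(1-\rho)\ge p$.

Fix a stage $j$ and write $\mu=pN_j$, so that $\varepsilon^2\mu/128\ge a2^j$. Let $D$ be the number of entries of $\mathcal F_j$ that contain $M$. Call $Y\in V\setminus M$ *unlucky* if it lies in at least $(\rho+\varepsilon/8)D$ of these entries. We consider three bad events.

1. *More than $t_j$ entries are faulty.* Their number is binomial with mean at most $(1-\varepsilon)\mu$, so it must exceed its mean by $\varepsilon\mu/2$. By Bernstein's inequality this has probability at most $e^{-\varepsilon^2\mu/10}$.
2. *$D<(1-\varepsilon/4)gN_j$.* By Chernoff's bound and $g\ge p$, this has probability at most $e^{-\varepsilon^2\mu/32}$.
3. *Event 2 does not occur, and more than $nq^{2^j}$ features are unlucky.* Outside event 2 we have $D\ge\mu/2$. Given such a value of $D$, inequality (1) shows that each $Y$ is unlucky with probability at most $q^{\varepsilon^2\mu/128}\le q^{a2^j}$. By Markov's inequality, the event has probability at most $q^{(a-1)2^j}$.

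Each of these bounds is at most $2^{-(a-1)2^j}=(\delta/4)^{2^j}$. Their sum over all stages is less than $\delta/2$.

Suppose that no bad event occurs and $M\subseteq W_{j-1}$. If $Y\notin M$ is not unlucky, the number of entries that isolate $(M,Y)$ exceeds
$$(1-\rho-\varepsilon/8)D\ \ge\ (1-\varepsilon/4)(1-\rho)D\ \ge\ (1-\varepsilon/4)^2\mu\ \ge\ t_j.$$
By Lemma 4, only members of $M$ and unlucky features can score as low as a member of $M$. There are at most $m+\lfloor nq^{2^j}\rfloor$ of these, so $M\subseteq W_j$. By induction, $M\subseteq B$.

By Lemma 5, a uniform member of $\Omega_X$ is faulty with probability at most $(1-\varepsilon)/2$. By Hoeffding's inequality, each of the $m$ votes fails with probability at most $\delta/(2m)$. ∎

**Proof of Theorem 1(c).** Below, $o(1)$ refers to $n\to\infty$ with $m,\gamma,\delta$ fixed, uniformly in $k$. The set $E$ meets $M$ with probability at most $m(m+1)\ell/n=o(1)$. Fix a choice of $E_1,\dots,E_{m+1}$ that avoids $M$. Then the initial $L$ has a member $S^*\supseteq M$.

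No test is asked twice in the duels. Indeed, the conditioning set $S\cup\{Z\}$ determines $Z$, hence the round and $S$, and a pair $(S,X)$ duels at most once per round. So each answer, given all earlier ones, is wrong with probability at most $(1-\gamma)/2$.

There are $O_m(n^{m+1})$ possible duels and final votes, each with a fixed group of $\ell$ tests. By Hoeffding's inequality, some group has a wrong majority with probability $O_m(n^{m+1}e^{-\gamma^2\ell/2})=o(1)$.

Call $S^*$ *protected* in every round that it enters. For $i\le r$, call $X_i$ protected in round $i$ if all sets in $L$ contain $X_1,\dots,X_{i-1}$ when that round starts. By Lemma 1, a protected party pays only on wrong answers. Each change $\Delta\in\{-1,\theta\}$ in its credit therefore has conditional mean at least
$$\theta\,\frac{1+\gamma}2-\frac{1-\gamma}2\ \ge\ \frac\gamma2.$$
Hoeffding's lemma gives
$$\mathbb E[e^{-\gamma\Delta}\mid\text{past}]\le\exp\!\big(-\gamma^2/2+\gamma^2(1+\theta)^2/8\big)\le1.$$
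Thus $e^{-\gamma\cdot\text{credit}}$ is a supermartingale during the round. The credit drops to $0$ or below with probability at most $e^{-\gamma c}=\delta/(4m)$. Each round has at most two protected parties. So with probability at least $1-\delta/2-o(1)$, all groups have correct majorities and no protected party loses a duel.

On this event $S^*$ survives. If $X_i$ is protected in round $i$, it is still active when the round ends, so every remaining set contains it. By induction, every set in the final $L$ contains $M$. By Lemma 1, the final votes select exactly $M$. ∎

### 4.4 Computational Complexity

As in [1], the cost of an algorithm is its number of CI tests.

**Theorem 2 (Number of tests).** On every oracle and for all random choices:

- FTMB uses $O_m((f+1)H)$ tests;
- FTMB-R uses $O_m(\varepsilon^{-2}\log(2/\delta)\,H)$ tests;
- FTMB-N uses $O_m(\gamma^{-2}\log(2/\delta)\,H)$ tests.

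*Proof.* In SIEVE, each answer "dependent" deletes an entry, and each scan receives at most $t+1$ answers "independent". So SIEVE uses at most
$$|\mathcal F|+m|W|(t+1)\tag{2}$$
tests. FTMB therefore uses at most $|\mathcal F|+mn(f+1)+m(2f+1)$ tests, and Lemma 3(2) applies.

For FTMB-R we have $t_j+1=O(2^j\lambda_0)$, and $|W_{j-1}|\le m+n2^{-2^{j-1}}$ for $j\ge2$. Summing (2) over the stages gives $O_m(\lambda_0(n+2^J/p))$, which also covers the votes. Since $nq^{2^{J-1}}\ge1$, we have $2^J\le2\ln n/\ln(1/q)$. If $n/k\ge n^{1/(2m)}$, then $2^J\le4m$. Otherwise $(n/k)^m<\sqrt n$ and $2^J\le2\log_2n$. In both cases Lemma 2 gives $2^J/p=O_m(H)$.

In FTMB-N, each test in a duel lowers the total credit by $\gamma/2$, and no credit falls below $-1$. A round thus uses at most $2(c+1)(|L|+n)/\gamma$ tests. Here $|L|=O_m(H)$, because $k-1\ge k/2$. The final votes use at most $\ell m\lceil n^{1-1/m}\rceil=O_m(n)$ tests. ∎

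At the price of halving the tolerance, no bound on $|M|$ need be known.

**Corollary 1.** There is a deterministic algorithm that takes only integers $d,f\ge0$ as parameters and has the following property. Suppose that $r=|M|$ satisfies $r+d<n$ and $2f<\Phi(n-r-1,d)$, and that at most $f$ sets of size at most $r+d$ are faulty. Then it outputs $M$ and conditions on at most $r+d$ features.

*Proof.* Let $B_0=\emptyset$. For $j\ge1$, let $B_j$ be the output of FTMB with $(m,k)=(j,j+d)$, so that $|B_j|\le j$. Compute and check these sets in turn. To check $B_j$, take for each $X\in V\setminus B_j$ the majority answer to $(T,X\mid S)$ over $2f+1$ sets $S$ of size at most $j+d$ that isolate $(B_j,X)$. Output $B_j$ if all majorities are "independent".

For $j\le r$, the hypothesis supplies enough sets for both the run and the check. If $j<r$, the first $X_i\notin B_j$ causes rejection, by Lemma 1(2). If $j=r$, then $B_j=M$ and it is accepted. ∎

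For $d=f=0$, return $V$ if all $j<n$ are rejected. This gives the conclusion of [1, Theorem 3] for every faithful network.

The proof of Lemma 1 also applies to m-separation in maximal ancestral graphs, with $M$ defined by collider paths. All our upper bounds therefore extend to models with latent variables.

## 5 OPTIMALITY AND COMPARISON

### 5.1 Lower Bounds

The lower bounds allow tests between any two nodes, and they count individual wrong answers.

**Theorem 3 (Optimality).** Consider algorithms that condition on at most $k$ nodes and must handle every DAG with $|M|\le m$.

- **(a)** If $\Lambda$ answers may be wrong, no algorithm has success probability above $1/2$ on all inputs.
- **(b)** A deterministic algorithm that tolerates $f$ wrong answers needs at least $(f+1)H/3$ tests in the worst case.
- **(c)** A randomized algorithm with success probability at least $2/3$ needs at least $H/9$ tests in the worst case, even if no answer is wrong.
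- **(d)** If $k=m$ and answers are wrong independently with probability $\eta\le1/2$, then every algorithm fails with probability at least $\eta$ on some DAG.

*Proof.* For $B\subseteq K\subseteq V$, define $G(K,B)$ as follows. Take a complete DAG on $K$, make $T$ a sink with parent set $B$, and leave $V\setminus K$ isolated. The MB of $T$ is $B$. For $X\in K\setminus B$, a set $S$ d-separates $T$ from $X$ exactly when $B\subseteq S$. Indeed, any $P\in B\setminus S$ is a non-collider on the path through $T,P,X$.

(a) Let $|K|=m+1$. Take distinct $X,X'\in K$, and put $B=K\setminus\{X\}$ and $B'=K\setminus\{X'\}$. The graphs $G(K,B)$ and $G(K,B')$ disagree on exactly two groups of tests:

- $(T,X\mid S)$ with $B\subseteq S$;
- $(T,X'\mid S)$ with $B'\subseteq S$.

Each group has $\Lambda$ members. Answer "dependent" on both groups and correctly elsewhere. This one oracle has $\Lambda$ wrong answers for each graph, and the two MBs differ.

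(b) Suppose that $Q$ tests always suffice. Run the algorithm for at most $Q$ tests, answering "dependent" each time. For an $m$-set $B$, such an answer can be wrong in $G(V,B)$ only if its conditioning set contains $B$.

Suppose that two $m$-sets are each contained in the conditioning sets of at most $f$ of these tests. Then the run is legitimate for both graphs, so it halts with the same output on both, a contradiction. Each conditioning set contains at most $\binom km$ of the $m$-sets. Hence
$$Q\binom km\ge(f+1)\left(\binom nm-1\right),$$
and so $Q\ge(f+1)R/2$.

Next run the algorithm on the empty graph with correct answers. If some pair $\{T,X\}$ is tested at most $f$ times, the run is also legitimate for the graph whose only edge is $X\to T$. So $Q\ge(f+1)n$. The two bounds give $3Q\ge(f+1)(n+R)\ge(f+1)H$.

(c) Choose a uniform $m$-set $B$ and use $G(V,B)$. Fix the coins and consider the run of at most $Q$ tests in which every answer is "dependent". The algorithm can succeed only if $B$ is contained in a conditioning set of this run or is its output. So
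$$\frac23\le\frac{Q\binom km+1}{\binom nm}\le\frac QR+\frac12,$$
which gives $Q\ge R/6$.

On the empty graph, the algorithm outputs $\emptyset$ with probability at least $2/3$. It does so without testing the pair $\{T,X\}$ with probability at most $1/3$, since such runs fail on the graph $X\to T$. Each of these $n$ pairs is therefore tested with probability at least $1/3$, and $Q\ge n/3$. Thus $9Q\ge n+R\ge H$.

(d) For $k=m$, the two graphs in (a) disagree on exactly two tests. The two distributions of the oracle have overlap $2\eta^2+2\eta(1-\eta)=2\eta$, where overlap means one minus the total variation distance. The two failure probabilities therefore sum to at least $2\eta$. ∎

### 5.2 Comparison with BAMB

One might try to obtain fault tolerance by adding majority votes to BAMB. However, its printed pseudocode [1, Algorithm 1] can fail even with correct answers. We take mutual information as its association measure and, as usual, omit a tested feature from its own conditioning set.

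Consider the edges
$$C\to P_1\to T,\qquad C\to P_2\to T,\qquad T\to A\leftarrow C.$$
Let $C$ be a pair of independent fair bits, $P_i$ its $i$th bit, $T=(P_1,P_2)$, and $A$ the sum of the bits of $T$. The mutual informations of $C,A,P_1,P_2$ with $T$ are $2,\,1.5,\,1,\,1$ bits. Unfaithful parameters have measure zero [19]. A small perturbation therefore gives a faithful distribution on which BAMB processes $C,A,P_1,P_2$ in this order, up to swapping the parents.

The only set that separates $C$ from $T$ is $\{P_1,P_2\}$. Line 12 cannot use it before the fourth iteration. In the first two iterations, line 41 tests $C$ only with sets that are empty or contain $A$. So $C$ is still a candidate parent or child whenever line 19 runs in the first three iterations, and it is not considered as a spouse.

In the fourth iteration, line 12 removes $C$ if it is still present. If $C$ becomes a candidate spouse through $P_2$, line 30 removes it using $\{P_1,P_2\}$. The output thus omits the spouse $C$.

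BAMB also labels the members of its output as neighbors or spouses, and FTMB does not. For $m\ge2$, no algorithm can guarantee these labels under even one error. Harviainen et al. [9] observe that adding $T\to C$ to the graph with $T\to A\leftarrow C$ and a directed chain from $A$ through all other nodes changes exactly one answer. This edge changes the label of $C$ but not the MB.

## 6 CONCLUSIONS

With conditioning sets of size at most $k$, an MB of size at most $m$ can always be recovered despite $\Lambda-1$ wrong answers, and this number cannot be raised. For fixed $m$, FTMB attains this tolerance with an optimal number of deterministic tests, up to a constant factor. Its randomized versions match the error-free optimum up to a constant factor, either for errors fixed in advance that stay a constant fraction below $\Lambda$, or for independent noise when $k>m$ and $n$ is large.

These results count tests in an oracle model, and no experiments are reported. The constants have not been optimized in $m$. Independence of errors in Theorem 1(c) is an idealization, since tests on one dataset are correlated; parts (a) and (b) do not assume it. Bounding the number of faulty sets in terms of the sample size is a natural next step.
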